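# Randomized multivariate quantile regions for arbitrary distributions: consistency under independent sampling and its limits under ergodic sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Randomized depth regions, built from a copula step and a mass transportation step, were introduced in [Faugeras and Rüschendorf, 2019]. Their exact level and their consistency in symmetric difference were stated there for discrete or absolutely continuous distributions. In this paper, we remove the assumption on the distribution. A second randomizer gives regions of exact level for every law on $\mathbb R^d$, $d\ge2$, and these reduce to the earlier regions in the earlier cases. Their empirical versions are strongly consistent, uniformly in the level, for i.i.d. or polynomially strongly mixing samples from any law, with a bandwidth that does not depend on the law. We also determine the scope of the original construction: it is exact and consistent at all levels, for all ergodic samples, if and only if the copula charges no graph of a difference of convex functions. Finally, we show that no estimator is consistent for all laws and all ergodic samples.

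## 1 Introduction

### 1.1 Depth regions by copulas and mass transportation

In [Chernozhukov et al., 2017], the central regions of a distribution are defined as images of balls under an optimal transportation map. The reference law $\mu$ on the unit ball has a uniform radius and an independent uniform direction, so that the closed ball $B_\tau$ of radius $\tau$ has mass $\tau$. In [Faugeras and Rüschendorf, 2017, 2019], the transportation takes place on the copula scale. For a random vector $X$ with law $P$ and marginal distribution functions $G_1,\dots,G_d$, the steps are as follows.

1. Draw $V$ uniformly on $[0,1]^d$ and put $U=G(X,V)$, where
$$G(x,v)_j=G_j(x_j-)+v_j\big(G_j(x_j)-G_j(x_j-)\big).$$
We call the law $C$ of $U$ the copula of $P$.
2. Let $Q$ be the optimal map from $\mu$ to $C$, and let $A_\tau$ be the image of $B_\tau$.
3. Take the random set $\{x:G(x,V)\in A_\tau\}$ as the depth region.

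The main results of [Faugeras and Rüschendorf, 2019] (Theorem 3.1, and Theorem 2.1 for membership functions) assume that $P$ is discrete or absolutely continuous. They state that this region has level exactly $\tau$. They also state that, for fixed $\tau$ and an ergodic sample, the $P$-mass of its symmetric difference with the empirical region tends to zero almost surely.

### 1.2 The obstacle created by singular copulas

If $C$ is singular, $Q$ may collapse whole segments. For example, let $d=2$ and let $C$ be uniform on the diagonal. Then $Q$ is constant on each chord orthogonal to the diagonal, and
$$C(A_\tau)=\mu\{s:|s_1|\le\tau\}>\tau .$$
The rank of an observation is now a probability distribution on a chord. Singular components of this kind occur in standard models, such as the Marshall–Olkin common shock model.

The available consistency theory does not recover these distributions. The Glivenko–Cantelli theorems of [Chernozhukov et al., 2017], [Hallin et al., 2021] and [Ghosal and Sen, 2022] concern absolutely continuous laws. The stability bounds for couplings in [Cazelles et al., 2026] use a bounded source density. The most general result known to us is [Segers, 2022]. It gives weak convergence of optimal couplings and graphical convergence of subdifferentials, hence convergence of ranks where the limit is single-valued. Neither mode of convergence controls conditional distributions. Randomized transports between general laws are estimated in [Nietert and Goldfeld, 2025], under a loss that measures the quality of the transport rather than the distance to the optimal kernel.

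### 1.3 Outline

In Section 2, we define exact regions for every $P$, using a second randomizer $W$. Theorem 2.1 identifies the part of the copula on which $W$ is needed.

Section 3 contains the main result, Theorem 3.1. We add the noise $h_nW$ both to the empirical copula and to the point being ranked. For every $P$ and an i.i.d. sample, the resulting regions converge when $h_n=n^{-\beta}$ with $0<\beta<\min(1/2,2/d)$. The theorem also covers dependent samples under stated conditions. Its corollaries characterize the laws for which the original construction works, and give exact finite-sample coverage of a new i.i.d. observation.

In Section 4, we prove that arbitrary laws and arbitrary ergodic samples cannot be handled by one estimator. The longer proofs are in the Appendix.

### 1.4 Setting and notation

Throughout, $d\ge2$, $0<\tau<1$, and $\lambda$ is Lebesgue measure.

- **Sample and randomizers.** The sample $X_1,X_2,\dots$ is stationary and ergodic, with an arbitrary marginal law $P$ and empirical measure $P_n$. We fix an absolutely continuous law $\gamma$ on $\mathbb R^d$ with finite second moment. Given the sample, $X\sim P$, $X_n^*\sim P_n$, $V$ and $W\sim\gamma$ are independent. We write $P^*$ and $E^*$ for integration over these four variables, with the sample fixed.

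- **Potentials.** Let $\mathcal F$ be the set of convex 1-Lipschitz functions on $\mathbb R^d$ that vanish at $0$. It is compact for locally uniform convergence. With $f^*$ the convex conjugate of $f$, put
$$\|\nu-\nu'\|_{\mathcal F}=\sup_{f\in\mathcal F}\Big|\int f\,d(\nu-\nu')\Big|,\qquad J_\nu(f)=\int f\,d\nu+\int f^*d\mu .$$

We use the theorem of [Brenier, 1991] in the following form. If $\nu$ has a finite second moment, exactly one coupling $(Y,S)$ of $\nu$ and $\mu$ maximizes $E\langle Y,S\rangle$. The maximum $M(\nu)$ equals $\min_{\mathcal F}J_\nu$, and a minimizer $\phi_\nu$ satisfies
$$S\in\partial\phi_\nu(Y),\qquad Y=\nabla\phi_\nu^*(S)\quad\text{a.s.}$$
The minimizer is unique, since the second identity determines $\phi_\nu^*$ on the ball up to a constant. We write $\phi=\phi_C$ and $\psi=\phi^*$, so that $Q=\nabla\psi$, and we take $A_\tau=\partial\psi(B_\tau)$.

## 2 Randomized depth regions of an arbitrary distribution

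### 2.1 Definitions

Disintegrate the optimal coupling of $C$ and $\mu$ as $C(du)\,\mathcal R(u,ds)$. The kernel $\mathcal R$ is the rank morphism in the sense of [Faugeras and Rüschendorf, 2017].

For each $u$, let $R(u,\cdot)$ be the Brenier map from $\gamma$ to $\mathcal R(u,\cdot)$. This is a conditional vector quantile function, as in [Carlier et al., 2016]. The Brenier map, as an element of $L^2(\gamma)$, depends continuously on its target among laws on the ball [Villani, 2009, Corollary 5.23]. Hence $R$ has a jointly Borel version with values in the ball. Put
$$T(x,v,w)=R(G(x,v),w),\qquad S=T(X,V,W)=R(U,W).$$
Then $(U,S)$ is the optimal coupling of $C$ and $\mu$. The randomized depth region and its membership function are
$$Z_\tau=\{x:|T(x,V,W)|\le\tau\},\qquad z_\tau(x)=P^*(x\in Z_\tau).\tag{1}$$

The regions are nested, and $P^*(X\in Z_\tau)=\mu(B_\tau)=\tau$. With $a_\tau(u)=\mathcal R(u,B_\tau)$, one has $z_\tau(x)=E^*a_\tau(G(x,V))$. Thus $z_\tau$ does not depend on $\gamma$, and it is the membership function given by formula (13) of [Faugeras and Rüschendorf, 2019].

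### 2.2 Where the second randomizer is needed

A *d.c. hypersurface* is a set which, in some orthonormal coordinates $u=(u',u_d)$, has the form
$$\Sigma=\{u:u_d=g_1(u')-g_0(u')\},\qquad g_0,g_1:\mathbb R^{d-1}\to\mathbb R\ \text{convex}.$$
By [Zajíček, 1979], the nondifferentiability set of a finite convex function is covered by countably many d.c. hypersurfaces. We call $P$ *regular* if $C(\Sigma)=0$ for every such $\Sigma$. We also put
$$c_\tau=E^*\min\{a_\tau(U),\,1-a_\tau(U)\}.$$

**Theorem 2.1.** *Let $P$ be any law on $\mathbb R^d$.*

1. *If $\Sigma$ is a d.c. hypersurface, then for $C$-almost every $u\in\Sigma$ the conditional law of $|S|$ given $U=u$ has no atom.*
2. *If $P$ is regular, then $S=\nabla\phi(U)$ a.s. For every $\tau$, the events $\{X\in Z_\tau\}$ and $\{U\in A_\tau\}$ agree a.s., and $C(A_\tau)=\tau$.*
3. *If $P$ is not regular, then $c_\tau>0$ for some $\tau$. For this level, $C(A_\tau)\ge\tau+c_\tau$, and every event $D$ determined by $(X,V)$ satisfies*
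$$P^*\big(D\,\Delta\,\{X\in Z_\tau\}\big)\ge c_\tau .$$

It is proved in [Gigli, 2011] that a measure charging a d.c. hypersurface splits mass towards *some* target, and [Aussedat, 2025] describes the possible directions of splitting. Here the target $\mu$ is prescribed. Part 1 shows that splitting nevertheless occurs at almost every point of the hypersurface. The conditional measures on the faces of a convex function are studied in [Caravenna and Daneri, 2010]; our proof does not use their description.

**Remark 1** (Regular laws). Suppose that $P\ll m_1\otimes\dots\otimes m_d$ for some $\sigma$-finite measures $m_j$. The law $P$ is concentrated where all its marginal densities are positive, so it is absolutely continuous with respect to the product of its marginals. Under that product, $G(X,V)$ is uniform on the cube. Hence $C\ll\lambda$, and $P$ is regular. This covers discrete laws, absolutely continuous laws, their mixtures, and laws with a density in both discrete and continuous coordinates. A singular copula that vanishes on all sets of Hausdorff dimension $d-1$ also gives a regular law. A copula that charges a $C^2$ hypersurface does not.

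## 3 Empirical depth regions

### 3.1 Definitions

Let $G_n(x,v)$ be the transform of Section 1.1 computed from $P_n$, and let $C_n$ be the law of $U_n=G_n(X_n^*,V)$. It is a mixture of uniform laws on boxes, so $C_n\ll\lambda$.

Given a bandwidth $h_n\ge0$, let $\nu_n$ be the law of $U_n+h_nW$ and put $\phi_n=\phi_{\nu_n}$. For $y\in\mathbb R^d$, let $R_n(y)$ be the element of least norm in $\partial\phi_n(y)$; any other measurable selection would do. Define
$$T_n(x,v,w)=R_n\big(G_n(x,v)+h_nw\big),$$
$$Z_{\tau,n}=\{x:|T_n(x,V,W)|\le\tau\},\qquad z_{\tau,n}(x)=P^*(x\in Z_{\tau,n}).\tag{2}$$

The same randomizers appear in (1) and (2). Since the noise is added on the copula scale, the regions are equivariant under strictly increasing transformations of the coordinates.

For $h_n=0$, (2) is the randomized region of [Faugeras and Rüschendorf, 2019], with the copula-level set read as the preimage $R_n^{-1}(B_\tau)$, as in the proof of their Theorem 3.1. This reading matters because a new observation may fall outside the support of $C_n$.

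We measure the sampling error by
$$\delta_n=\sup_{x,v}|G_n(x,v)-G(x,v)|+\sup_{f\in\mathcal F}\big|E^*f(G(X_n^*,V))-E^*f(U)\big| .$$
In particular, $\|C_n-C\|_{\mathcal F}\le\delta_n$.

### 3.2 Exact level and convergence

**Theorem 3.1.** *Let $P$ be any law on $\mathbb R^d$, and let the sample be stationary and ergodic.*

1. *For all $n$, $h_n\ge0$ and $\tau$,*
$$P^*(X\in Z_\tau)=P^*(X_n^*\in Z_{\tau,n})=\tau .$$

2. *Assume one of the following conditions:*

   (a) *the sample is i.i.d., and $h_n=n^{-\beta}$ with $0<\beta<\min(1/2,2/d)$;*

   (b) *the strong mixing coefficients of the sample are $O(k^{-a})$ for some $a>0$, and $h_n=1/\log(n+1)$;*

   (c) *$0<h_n\to0$, and $\delta_n/h_n\to0$ almost surely;*

   (d) *$P$ is regular and $h_n\to0$, where $h_n=0$ is allowed.*

   *Then, for almost every sample,*
$$E^*|T_n(X,V,W)-T(X,V,W)|\to0,\tag{3}$$
$$\sup_{0<\tau<1}P^*(X\in Z_{\tau,n}\,\Delta\,Z_\tau)\to0,\qquad \sup_{0<\tau<1}E^*|z_{\tau,n}(X)-z_\tau(X)|\to0 .\tag{4}$$
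   *Both (3) and (4) also hold with $X_n^*$ in place of $X$.*

Conditions (a) and (b) are special cases of (c). For each ergodic process, some deterministic bandwidth sequence satisfies (c), but that sequence depends on the process (Lemma 5.3).

Case (d) combines Zajíček's theorem with convergence of subdifferentials, as in [Segers, 2022]. The main contribution is case (c). There the limit $\phi$ may have corners on a set of positive mass, and the proof identifies the shape of $\phi_n$ near these corners at scale $h_n$.

**Corollary 3.2.** *The following are equivalent:*

(i) *$P$ is regular;*

(ii) *$C(A_\tau)=\tau$ for all $\tau$;*

(iii) *for every ergodic sample with marginal $P$ and every $\tau$, the regions with $h_n=0$ satisfy $P^*(X\in Z_{\tau,n}\Delta Z_\tau)\to0$ almost surely.*

*Proof.* If (i) holds, apply Theorem 2.1(2) and case (d) of Theorem 3.1. If (i) fails, apply Theorem 2.1(3), noting that for $h_n=0$ the event $\{X\in Z_{\tau,n}\}$ is determined by $(X,V)$. □

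### 3.3 The level for a new observation

In Theorem 3.1(1), the empirical region is exact under $P_n$. Exactness for a new observation is obtained by adding the candidate point to the sample. This is the device of conformal prediction, applied to transport ranks in [Ndiaye, 2025]. Theorem 3.1 shows that, for our regions, the device preserves consistency for every law.

Let $\widetilde Z_{\tau,n}$ be the set of those $x$ that belong to the region $Z_{\tau,n+1}$ computed from $X_1,\dots,X_n,x$.

**Corollary 3.3.** *Let $P$ be arbitrary and assume condition (a). With $\Pr$ taken jointly over the sample and $(X,V,W)$,*
$$\Pr(X\in\widetilde Z_{\tau,n})=\tau\ \text{ for all }n,\tau,\qquad \sup_\tau\Pr(X\in\widetilde Z_{\tau,n}\,\Delta\,Z_\tau)\to0 .$$

*Proof.* Regard $X$ as $X_{n+1}$. The map $T_{n+1}$ depends on the sample only through $P_{n+1}$. By exchangeability, $(P_{n+1},X_{n+1})$ and $(P_{n+1},X_{n+1}^*)$ have the same law. Now take expectations in the statements of Theorem 3.1 about $X^*_{n+1}$, and use dominated convergence. □

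## 4 A limit to estimation from ergodic samples

Theorem 3.1 allows either an arbitrary law with some control of the dependence, or an arbitrary ergodic sample from a regular law. We now show that the two freedoms cannot be combined, even with another estimator or another rule for the points whose rank is ambiguous.

Let $P$ have continuous marginals, so that $G(x,v)=G(x)$. Call a Borel function $\zeta:\mathbb R^d\to[0,1]$ *compatible* with $P$ at level $\tau$ if, for $P$-almost every $x$,
$$\partial\phi(G(x))\subset B_\tau\ \Rightarrow\ \zeta(x)=1,\qquad \partial\phi(G(x))\cap B_\tau=\emptyset\ \Rightarrow\ \zeta(x)=0 .$$
Both $z_\tau$ and the indicator of $\{x:G(x)\in A_\tau\}$ are compatible.

**Theorem 4.1.** *Fix $d\ge2$ and $\tau\in(0,1)$. There are laws $\Pi_0,\Pi_1,\dots$ on $[0,1]^d$, with continuous marginals, that have the following property. Let $\zeta_k$ be any function compatible with $\Pi_k$, and let $\hat\zeta_n(x)=\hat\zeta_n(x;X_1,\dots,X_n)$ be any Borel estimators with values in $[0,1]$. Then, for some $k$ and some stationary ergodic sample with marginal $\Pi_k$,*
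$$\int|\hat\zeta_n-\zeta_k|\,d\Pi_k$$
*does not tend to zero in probability.*

Convergence of randomized regions in symmetric difference implies $L^1$ convergence of their membership functions, so the theorem applies to regions too. Results of this type were proved for densities in [Adams and Nobel, 1998] and for regression in [Nobel, 1999]. We borrow their strategy of modifying the process on longer and longer time scales. The instability that drives the argument is specific to transport ranks.

## Conclusion

The results describe when randomized copula-transport regions can be estimated.

- Regions of exact level exist for every law. They are strongly consistently estimated, uniformly in the level, from i.i.d. or polynomially strongly mixing samples.
- The construction without the second randomizer is exact and consistent at all levels precisely when the copula vanishes on d.c. hypersurfaces. Ergodicity is then sufficient.
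- No estimator is consistent for all laws under ergodicity alone.

We give no rate in (4), and we do not claim that the range of bandwidths in condition (a) is the largest possible.

## 5 Appendix: Proofs

### 5.1 Auxiliary results

The first lemma collects standard facts about potentials.

**Lemma 5.1.**

(a) *If $f_n\to f$ in $\mathcal F$, $y_n\to y$ and $p_n\in\partial f_n(y_n)$, then all cluster points of $(p_n)$ lie in $\partial f(y)$.*

(b) *Let $Y$ be integrable, $|S'|\le1$, and $f_n\to f$ in $\mathcal F$. If $E[f_n(Y)+f_n^*(S')-\langle Y,S'\rangle]\to0$, then $S'\in\partial f(Y)$ a.s.*

(c) *For laws with finite second moments,*
$$|M(\nu)-M(\nu')|\le\|\nu-\nu'\|_{\mathcal F},\qquad J_\nu(\phi_{\nu'})\le M(\nu)+2\|\nu-\nu'\|_{\mathcal F}.$$
*Moreover, $\phi_{\nu'}\to\phi_\nu$ as $\|\nu'-\nu\|_{\mathcal F}\to0$.*

*Proof.* For (a), pass to the limit in the subgradient inequality.

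In (b), the integrands are nonnegative and $f^*\le\liminf f_n^*$. By Fatou's lemma, $f(Y)+f^*(S')=\langle Y,S'\rangle$ a.s.

The inequalities in (c) follow from $J_\nu\le J_{\nu'}+\|\nu-\nu'\|_{\mathcal F}$ and the symmetric bound. By (b), applied to the optimal coupling for $\nu$, every cluster point of $\phi_{\nu'}$ minimizes $J_\nu$. Compactness and uniqueness give the convergence. □

The next lemma is the geometric step in Theorem 2.1.

**Lemma 5.2.** *Let $\Sigma$ be a d.c. hypersurface. Let $K$ be a Borel subset of the open unit ball with $\lambda(K)>0$, such that $\psi$ is differentiable on $K$ and $Q(K)\subset\Sigma$. Then $K$ contains three distinct collinear points with the same image under $Q$.*

*Proof.* In the coordinates defining $\Sigma$, put $k_0(u)=g_1(u')$ and $k_1(u)=g_0(u')+u_d$. These convex functions agree on $\Sigma$. Let $p_i(u)$ be the subgradient of least norm of $k_i$ at $u$. The last coordinate of $p_1-p_0$ equals $1$. For $t\in[0,1]$, define
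$$k_t=(1-t)k_0+tk_1,\qquad p_t=(1-t)p_0+tp_1,\qquad \Phi_t(s)=s+p_t(Q(s)).$$
Then $p_t(u)\in\partial k_t(u)$. By Lusin's theorem, we may shrink $K$ to a compact set of positive measure on which $p_0\circ Q$ and $p_1\circ Q$ are continuous.

*Step 1: $\lambda(\Phi_t(K))\ge\lambda(K)$.* Call a Borel map $\Phi:K\to\mathbb R^d$ *spreading* if the image of $\lambda|_K$ under $\Phi$ is at most $\lambda$. A pointwise limit of spreading maps is spreading, by Fatou's lemma applied to nonnegative continuous test functions.

Let $k$ be smooth and convex. Let $\chi$ be smooth, with positive definite Hessian, on an open ball containing $K$. Put $\Phi=\mathrm{id}+\nabla k\circ\nabla\chi$. For $s\ne s'$,
$$\langle\Phi(s)-\Phi(s'),\nabla\chi(s)-\nabla\chi(s')\rangle>0,$$
so $\Phi$ is injective. Its Jacobian $\det(I+D^2k\,D^2\chi)$ is at least $1$, since a product of two positive semidefinite matrices has nonnegative eigenvalues. Hence $\Phi$ is spreading.

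We now take three successive limits. First, let $\chi$ run through mollifications of $\psi$ plus $|s|^2/j$; their gradients converge to $Q$ on $K$. Second, mollification extends the conclusion to every convex $k$ of class $C^1$. Third, take $k=(1-t)k_0^\epsilon+tk_1^\epsilon$, where $k_i^\epsilon$ is the Moreau envelope of $k_i$. These envelopes are convex and $C^1$, and $\nabla k_i^\epsilon\to p_i$ everywhere as $\epsilon\to0$. Thus $\Phi_t$ is spreading, which gives the claim.

*Step 2: three images overlap.* The compact sets $\Phi_t(K)$ lie in a common bounded set $L$. Taking more than $2\lambda(L)/\lambda(K)$ values of $t$, we find distinct $t_1,t_2,t_3$, points $s_i\in K$ and a point $y$ with
$$y=s_i+p_{t_i}(u_i),\qquad u_i=Q(s_i)\in\Sigma .$$

*Step 3: the $u_i$ coincide.* Since $s_i\in\partial\phi(u_i)$, the point $u_i$ minimizes $H_i=\phi+k_{t_i}-\langle y,\cdot\rangle$. The functions $H_i$ agree on $\Sigma$. Therefore
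$$H_1(u_j)=H_j(u_j)\le H_j(u_1)=H_1(u_1),$$
which reads
$$\big[\phi(u_j)-\phi(u_1)-\langle s_1,u_j-u_1\rangle\big]+\big[k_{t_1}(u_j)-k_{t_1}(u_1)-\langle p_{t_1}(u_1),u_j-u_1\rangle\big]\le0 .$$
Both brackets are nonnegative, so the first vanishes. This gives $s_1\in\partial\phi(u_j)$, that is, $u_j\in\partial\psi(s_1)=\{u_1\}$. Consequently the points
$$s_i=y-p_0(u_1)-t_i\big(p_1(u_1)-p_0(u_1)\big)$$
are distinct and collinear, with common image $u_1$. □

**Lemma 5.3.** *For every $P$ and every ergodic sample, $\delta_n\to0$ a.s., and some deterministic sequence $(h_n)$ satisfies condition (c) of Theorem 3.1. For an i.i.d. sample,*
$$\delta_n=O(n^{-2/d}+n^{-1/2}\log n)\quad\text{a.s.}$$
*If the strong mixing coefficients are $O(k^{-a})$ with $a>0$, then $\delta_n=O(n^{-\kappa})$ a.s. for some $\kappa>0$.*

*Proof.* Partition $[0,1]^d$ into $m^d$ equal cubes $L$. Let $\mathcal H_m$ consist of the functions $x\mapsto P^*(G(x,V)\in L)$ and the indicators of $\{x_j\le q\}$ and $\{x_j<q\}$, where $q$ runs through the $i/m$-quantiles of $G_j$, $0<i<m$. This class has $O(m^d)$ elements. The Lipschitz property of $\mathcal F$ and the monotonicity of distribution functions give
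$$\delta_n\le c_d\Big(\frac1m+\sum_{g\in\mathcal H_m}\Big|\int g\,d(P_n-P)\Big|\Big).\tag{5}$$
By the ergodic theorem, $\delta_n\to0$ a.s. Choose increasing integers $N_k$ with $\Pr(\sup_{n\ge N_k}\delta_n>k^{-2})\le2^{-k}$. By the Borel–Cantelli lemma, the choice $h_n=1/k$ for $N_k\le n<N_{k+1}$ satisfies (c).

In the mixing case, we may assume $a<1$. The covariance inequality for bounded variables shows that each summand in (5) has expectation $O(n^{-a/2})$, uniformly in $g$. With $b=a/(2d+2)$ and $m=\lceil n^b\rceil$, we get $E\delta_n=O(n^{-b})$. For $n_j=\lceil j^{3/b}\rceil$, Markov's inequality and the Borel–Cantelli lemma give $\delta_{n_j}\le1/j$ eventually. For $n_j\le n<n_{j+1}$, the measures $P_n$ and $P_{n_j}$ differ by $O(1/j)$ in total variation. Hence $\delta_n=O(n^{-b/3})$.

In the i.i.d. case, we use the entropy of convex functions, as in [Chizat et al., 2020]. By [Bronshtein, 1976], the logarithm of the $\epsilon$-covering number of $\mathcal F$, for the supremum norm on the cube, is $O(\epsilon^{-d/2})$. The map $f\mapsto E^*f(G(\cdot,V))$ is a contraction for supremum norms. By Dudley's bound, the second term of $\delta_n$ therefore has expectation at most a constant times
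$$n^{-2/d}+n^{-1/2}\int_{n^{-2/d}}^{\sqrt d}\epsilon^{-d/4}d\epsilon=O(n^{-2/d}+n^{-1/2}\log n).$$
By McDiarmid's inequality, its deviation from the mean is $O(\sqrt{\log n/n})$ a.s. The Dvoretzky–Kiefer–Wolfowitz inequality gives the same almost sure bound for the first term. □

The last lemma shows that small noise selects the map $R$. It uses successive optimization at two scales, an idea that appears in [Carlier et al., 2010] for the Knothe map. Formula (6) is an instance of the directional derivative of the squared Wasserstein distance; see [Gigli, 2008]. We write $\nu^h$ for the law of $U+hW$.

**Lemma 5.4.** *Let $Y_n$ take values in $[0,1]^d$ and be independent of $W$. Suppose that $\eta_n=\|\mathrm{law}(Y_n)-C\|_{\mathcal F}\to0$ and $0\le h_n\to0$. Let $S_n\sim\mu$ be optimally coupled with $Y_n+h_nW$. If $P$ is regular, or if $h_n>0$ and $\eta_n/h_n\to0$, then $(Y_n,W,S_n)$ converges in law to $(U,W,S)$. Moreover, for every $P$,*
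$$M(\nu^h)=E^*\langle U+hW,S\rangle+o(h)\qquad(h\downarrow0).\tag{6}$$

*Proof.* For $f\in\mathcal F$, the function $u\mapsto E^*f(u+h_nW)$ is convex and 1-Lipschitz. Hence
$$\|\mathrm{law}(Y_n+h_nW)-\nu^{h_n}\|_{\mathcal F}\le\eta_n .\tag{7}$$
By Lemma 5.1(c), and since $S\sim\mu$,
$$E^*\langle Y_n,S_n\rangle+h_nE^*\langle W,S_n\rangle\ \ge\ M(\nu^{h_n})-\eta_n\ \ge\ M(C)+h_nE^*\langle W,S\rangle-\eta_n .\tag{8}$$

On the cube, every smooth function is a linear combination of constants and elements of $\mathcal F$. So $Y_n\to U$ in law. The triples $(Y_n,W,S_n)$ are tight; let $(U',W',S')$ be a limit in law along a subsequence. Then $U'\sim C$ and $W'\sim\gamma$ are independent, and $S'\sim\mu$. The scalar products in (8) are uniformly integrable, so $E\langle U',S'\rangle\ge M(C)$. By uniqueness, $(U',S')$ has the law of $(U,S)$. Thus, given $U'=u$, the pair $(W',S')$ is a coupling of $\gamma$ and $\mathcal R(u,\cdot)$.

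If $P$ is regular, $\mathcal R(u,\cdot)$ is a point mass for $C$-almost every $u$, by Zajíček's theorem. Then $S'=R(U',W')$.

In the other case, combine (8) with $E^*\langle Y_n,S_n\rangle\le M(C)+\eta_n$ to obtain
$$E^*\langle W,S_n\rangle\ge E^*\langle W,S\rangle-2\eta_n/h_n .$$
In the limit, $E\langle W',S'\rangle\ge E^*\langle W,R(U,W)\rangle$. For each $u$, the map $R(u,\cdot)$ induces the unique coupling of $\gamma$ and $\mathcal R(u,\cdot)$ with maximal correlation. So again $S'=R(U',W')$ a.s. This identifies every subsequential limit.

For (6), let $S^h\sim\mu$ be optimally coupled with $U+hW$. Since $E^*\langle U,S^h\rangle\le M(C)$,
$$0\le M(\nu^h)-E^*\langle U+hW,S\rangle\le h\,E^*\langle W,S^h-S\rangle .$$
The last expectation tends to zero by the first part, applied with $Y_n=U$. □

### 5.2 Proofs of the main results

#### 5.2.1 Proof of Theorem 2.1

*Proof.* 1. For rational $\theta\in(0,1)$, let $q_\theta(u)$ be the lower $\theta$-quantile of the conditional law of $|S|$ given $U=u$. It is a Borel function of $u$. Let $K_\theta$ be the set of differentiability points $s$ of $\psi$ in the open ball such that
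$$Q(s)\in\Sigma,\qquad |s|=q_\theta(Q(s)).$$
Points of $K_\theta$ with the same image under $Q$ lie on one sphere, and a sphere contains no three distinct collinear points. By Lemma 5.2, $\lambda(K_\theta)=0$. Since $U=Q(S)$ and $\mu\ll\lambda$,
$$P^*\big(U\in\Sigma,\ |S|=q_\theta(U)\big)=0 .$$
Every atom of a law on the line is its $\theta$-quantile for some rational $\theta$. The claim follows.

2. By Zajíček's theorem, $\partial\phi(U)=\{\nabla\phi(U)\}$ a.s., so $S=\nabla\phi(U)$. Also, $U\in\partial\psi(B_\tau)$ if and only if $\partial\phi(U)$ meets $B_\tau$, which now means $S\in B_\tau$.

3. Suppose $C(\Sigma)>0$. By part 1, for $C$-almost every $u\in\Sigma$ there is a rational $\tau$ with $0<a_\tau(u)<1$. Hence $c_\tau>0$ for some $\tau$. Since $P^*(S\in B_\tau\mid X,V)=a_\tau(U)$, an event $D$ determined by $(X,V)$ satisfies
$$P^*(D\,\Delta\,\{S\in B_\tau\})=E^*\big[\mathbb 1_D(1-a_\tau(U))+\mathbb 1_{D^c}\,a_\tau(U)\big]\ge c_\tau .$$
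The event $D=\{U\in A_\tau\}$ contains $\{S\in B_\tau\}$ a.s., so $C(A_\tau)\ge\tau+c_\tau$. □

#### 5.2.2 Proof of Theorem 3.1

*Proof.* The law $\nu_n$ is absolutely continuous, so $S_n=T_n(X_n^*,V,W)$ equals $\nabla\phi_n(U_n+h_nW)$ a.s. It therefore has law $\mu$ and is optimally coupled with $U_n+h_nW$. Together with $S\sim\mu$, this proves part 1.

By Lemma 5.3, it remains to treat conditions (c) and (d). Fix a sample for which $\delta_n\to0$ and, under (c), $\delta_n/h_n\to0$.

*Step 1: proof of (3) under (d).* We have $\|\nu_n-C\|_{\mathcal F}\le\delta_n+h_nE^*|W|\to0$, so $\phi_n\to\phi$ by Lemma 5.1(c). Moreover, $G_n(X,V)+h_nW\to U$, and $\phi$ is a.s. differentiable at $U$. By Lemma 5.1(a), $T_n(X,V,W)\to S$ a.s. Dominated convergence gives (3).

*Step 2: proof of (3) under (c).* Rescale the empirical potential around a point $u$:
$$f_{n,u}(w)=\frac{\phi_n(u+h_nw)-\phi_n(u)}{h_n}.$$
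Then $f_{n,u}\in\mathcal F$ and $f_{n,u}^*(s)=\big(\phi_n^*(s)+\phi_n(u)-\langle u,s\rangle\big)/h_n$. Consequently,
$$f_{n,u}(w)+f_{n,u}^*(s)-\langle w,s\rangle=\frac{\phi_n(u+h_nw)+\phi_n^*(s)-\langle u+h_nw,s\rangle}{h_n}\ \ge0 .\tag{9}$$
Put $s=R(u,w)$ in (9), integrate with respect to $\gamma(dw)$, and call the result $\Gamma_n(u)$. By (7), Lemma 5.1(c) and (6),
$$\int\Gamma_n\,dC=\frac{J_{\nu^{h_n}}(\phi_n)-E^*\langle U+h_nW,S\rangle}{h_n}\le\frac{2\delta_n}{h_n}+o(1)\to0 .$$
Every subsequence thus has a further subsequence along which $\Gamma_n\to0$ $C$-almost everywhere. It suffices to prove (3) along such a subsequence.

Fix $(x,v)$ such that $u=G(x,v)$ satisfies $\Gamma_n(u)\to0$. This holds for almost every value of $(X,V)$. Put $r_n=(G_n(x,v)-u)/h_n$. Then $|r_n|\le\delta_n/h_n\to0$, and
$$T_n(x,v,w)\in\partial f_{n,u}(w+r_n)\quad\text{for all }w .$$
Suppose that $f_{n,u}\to f$ along a further subsequence. By Lemma 5.1(b), $R(u,w)\in\partial f(w)$ for $\gamma$-almost every $w$. As $\gamma\ll\lambda$, we even have $\partial f(w)=\{R(u,w)\}$ for $\gamma$-almost every $w$. Lemma 5.1(a) and dominated convergence give
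$$\int|T_n(x,v,w)-R(u,w)|\,\gamma(dw)\to0$$
along that further subsequence. Since $\mathcal F$ is compact, this limit holds without the last extraction. Integrating over $(x,v)$ proves (3).

*Step 3: proof of (3) for $X_n^*$.* Under (c) or (d), Lemma 5.4 applies with $Y_n=U_n$. The vector $\bar U_n=G(X_n^*,V)$ lies within $\delta_n$ of $U_n$, so $(\bar U_n,W,S_n)\to(U,W,S)$ in law.

Choose bounded continuous maps $g_m$ with $E^*|g_m(U,W)-R(U,W)|\le1/m$. Then
$$E^*|S_n-R(\bar U_n,W)|\le E^*|S_n-g_m(\bar U_n,W)|+E^*|g_m(\bar U_n,W)-R(\bar U_n,W)| .$$
By convergence in law, the first term has a limit at most $1/m$. The second term is the sample average of a fixed bounded function. By the ergodic theorem, it also has a limit at most $1/m$, for all $m$ outside one null set of samples. Let $m\to\infty$.

*Step 4: proof of (4).* If exactly one of $|T_n|$ and $|T|$ is at most $\tau$, then both lie within $|T_n-T|$ of $\tau$. Since $|T(X,V,W)|$ is uniform on $[0,1]$, for every $\epsilon>0$,
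$$\sup_\tau P^*(X\in Z_{\tau,n}\Delta Z_\tau)\le2\epsilon+\epsilon^{-1}E^*|T_n(X,V,W)-T(X,V,W)| .$$
The same bound holds for $X_n^*$, because $|T_n(X_n^*,V,W)|$ is uniform. This gives the first limit in (4). The second follows from
$$|z_{\tau,n}(x)-z_\tau(x)|\le P^*(x\in Z_{\tau,n}\Delta Z_\tau).\qquad\square$$

#### 5.2.3 Proof of Theorem 4.1

*Proof. Step 1: the laws.* Let $\theta_0,\theta_1,\dots$ be independent fair bits, and let $\xi_3,\dots,\xi_d$ be further independent uniform variables on $[0,1]$. With $b_j=\theta_0+\theta_j \bmod 2$, put
$$\xi=\sum_{j\ge1}2^{-j}b_j,\qquad X=\Big(\frac{\theta_0+\xi}2,\ \xi,\ \xi_3,\dots,\xi_d\Big).\tag{10}$$
Let $\Pi_0$ be the law of $X$. For $k\ge1$, let $\Pi_k$ be its law given $\theta_k=0$. Then $\Pi_k\le2\Pi_0$. Setting $\theta_k$ to zero moves $X$ by at most $2^{1-k}$, so $\Pi_k\to\Pi_0$ weakly.

In this proof, $C,\phi,\psi,Q,U,S,a_\tau,c_\tau$ refer to $\Pi_0$, while $G^k,C^k,\phi^k$ refer to $\Pi_k$. The marginals of $\Pi_0$ are uniform, so $C=\Pi_0$. This law has a density with respect to surface measure on the two hyperplanes
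$$\langle e,u\rangle\in\{0,1\},\qquad e=(2,-1,0,\dots,0).$$

Under $\Pi_k$, the bits $b_j$ are still independent and fair, and $\theta_0=b_k$. Thus all coordinates except the first remain uniform. The first has density $2$ on one half of each dyadic interval of length $2^{-k}$, and density $0$ on the other half. Hence $|G^k(x)-x|\le2^{-k}$ on the cube. It follows that $C^k\to C$ weakly. By compactness of $\mathcal F$, $\|C^k-C\|_{\mathcal F}\to0$, and therefore $\phi^k\to\phi$.

Given $b_1,\dots,b_k$, the first coordinate of $G^k(X)$ equals $\xi$ plus a constant. So $C^k$ has a density with respect to surface measure on finitely many hyperplanes with normal
$$e'=(1,-1,0,\dots,0).$$

*Step 2: $c_\tau>0$.* We have $\langle e,Q(s)\rangle\in\{0,1\}$ almost everywhere in the ball. On almost every chord parallel to $e$, the convex function $\psi$ is therefore affine on each of two complementary intervals, one of which may be empty. A gradient of $\psi$ at an interior point of such an interval is a subgradient along the whole interval. So $Q$ is almost everywhere constant on each interval.

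If $c_\tau=0$, then $\mathbb 1_{B_\tau}=a_\tau\circ Q$ almost everywhere in the ball. On almost every chord parallel to $e$, the function $\mathbb 1_{B_\tau}$ would then be almost everywhere constant on each of two complementary intervals. This is impossible on the chords that meet the interior of $B_\tau$, where it takes the successive values $0,1,0$.

*Step 3: the targets stay apart.* A convex function restricted to a hyperplane is differentiable almost everywhere on it. Hence $\partial\phi(x)$ lies on a line parallel to $e$ for $\Pi_0$-almost every $x$. Likewise, $\partial\phi^k(G^k(x))$ lies on a line parallel to $e'$ for $\Pi_k$-almost every $x$.

Let $\ell_k(x)$ be the length of the longest segment parallel to $e'$ in $\partial\phi^k(G^k(x))$. This function is upper semicontinuous and bounded by $2$. It equals the diameter of that set $\Pi_k$-almost everywhere. Since $e$ and $e'$ are not parallel, Lemma 5.1(a) gives $\ell_k\to0$ $\Pi_0$-almost everywhere. Therefore
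$$\int\ell_k\,d\Pi_k\le2\int\ell_k\,d\Pi_0\to0 .$$

Let $X^k\sim\Pi_k$, and let $S^k\sim\mu$ be optimally coupled with $G^k(X^k)$. By compatibility, $\zeta_k(X^k)=\mathbb 1_{B_\tau}(S^k)$ a.s. on the event $\big||S^k|-\tau\big|>\ell_k(X^k)$. As $|S^k|$ is uniform,
$$E|\zeta_k(X^k)-\mathbb 1_{B_\tau}(S^k)|\to0 .\tag{11}$$

Every limit in law of $(X^k,S^k)$ couples $C$ and $\mu$, with correlation $\lim M(C^k)=M(C)$. So $(X^k,S^k)\to(U,S)$ in law. Since $\mu(\partial B_\tau)=0$, every bounded continuous function $g$ satisfies
$$E|g(X^k)-\mathbb 1_{B_\tau}(S^k)|\to E|g(U)-\mathbb 1_{B_\tau}(S)|\ge c_\tau .$$
Also $\int|g-\zeta_0|\,d\Pi_k\le2\int|g-\zeta_0|\,d\Pi_0$, which can be made arbitrarily small by the choice of $g$. With (11), this gives $\liminf_k\int|\zeta_k-\zeta_0|\,d\Pi_k\ge c_\tau$. Fix $k_0$ such that
$$\int|\zeta_k-\zeta_0|\,d\Pi_k\ge c_\tau/2\qquad(k\ge k_0).\tag{12}$$

*Step 4: the samples.* Let $\varepsilon=(\varepsilon_j)_{j\ge1}$ have entries in $[0,1/2]$. Let each bit $\theta_j$, $j\ge1$, evolve as a stationary Markov chain that starts from a fair bit and flips with probability $\varepsilon_j$ at each step. These chains are independent, and $\theta_0,\xi_3,\dots,\xi_d$ are drawn afresh at each step. Formula (10) then defines a stationary sample with marginal $\Pi_0$.

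If all $\varepsilon_j$ are positive, the sample is a factor of a product of mixing systems, so it is ergodic. If only $\varepsilon_k$ vanishes, then $\theta_k$ stays at $0$ with probability $1/2$. Given this event, the sample is stationary and ergodic with marginal $\Pi_k$.

Put
$$L_n(\varepsilon)=E_\varepsilon\int|\hat\zeta_n-\zeta_0|\,d\Pi_0 .$$
The loss lies in $[0,1]$, so coupling the flips gives
$$|L_n(\varepsilon)-L_n(\varepsilon')|\le n\sum_j|\varepsilon_j-\varepsilon_j'| .\tag{13}$$

Suppose, contrary to the theorem, that the estimator is consistent for all these ergodic samples. Then $L_n(\varepsilon)\to0$ whenever all entries of $\varepsilon$ are positive. If only $\varepsilon_k$ vanishes and $k\ge k_0$, condition on $\theta_k=0$ and use $\Pi_0\ge\Pi_k/2$ and (12). This gives
$$\liminf_nL_n(\varepsilon)\ge\frac14\int|\zeta_k-\zeta_0|\,d\Pi_k\ge\frac{c_\tau}8 .\tag{14}$$

Start with $\varepsilon^0_j=2^{-j}$ and $n_0=1$. At stage $m\ge1$, proceed as follows.

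- Choose an index $k\ge k_0$, not used before, with $n_{m-1}2^{-k}\le2^{-m}$. Set the $k$th entry of $\varepsilon^{m-1}$ to zero.
- By (14), choose $n_m>n_{m-1}$ such that $L_{n_m}>c_\tau/9$ for this sequence.
- By (13), replace the zero with a number in $(0,2^{-k}]$ small enough to keep $L_{n_m}>c_\tau/9$. Call the result $\varepsilon^m$.

Each entry changes at most once, so the limit $\varepsilon^\infty$ has positive entries. By (13),
$$L_{n_m}(\varepsilon^\infty)\ge\frac{c_\tau}9-n_m\sum_{i>m}\frac{2^{-i}}{n_{i-1}}\ge\frac{c_\tau}9-2^{-m}.$$
This contradicts $L_n(\varepsilon^\infty)\to0$. □
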